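# How much capacity noise leaves to the input in wide nonlinear recurrent networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The share of information processing capacity that survives noise is determined for a class of nonlinear recurrent networks. The network is contracting, has Gaussian weights and biases and a bounded analytic activation, and is read through $n$ neurons after the limit of infinite width. It receives a bounded i.i.d. input and an independent bounded stationary noise. Two laws are proved as $n\to\infty$. First, if the noise has its own pathway or the activation is an error function, the input's share tends to $1/p$ for noise of period $p$ and to zero for every other ergodic noise. Second, for every pathway and every activation in the class, including tanh, noise whose conditional variance given its past is bounded away from zero leaves a mean capacity $O(n^{1-c})$, with $c>0$. Both laws hold at every positive noise intensity.

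**Keywords:** noise, information processing capacity, nonlinear RNN, power spectrum, effective dimension.

*Introduction.*—A driven system observed through $n$ linearly independent variables can represent $n$ independent functions of its past. Dambre et al. [1] made this precise by extending the linear memory capacity [2] to all nonlinear functions of the input history. Their total capacity equals $n$ for a noiseless system with fading memory. When noise is present, it competes with the input for these $n$ dimensions [3].

Guan, Kubota, Kuniyoshi, and Nakajima [4] studied this competition in linear recurrent neural networks (RNNs) that receive input and noise through the same weights. In their large-size limit, the input's share is fixed by the noise's power spectral density (PSD). It is at least $1/(1+r)$ at noise-to-signal ratio $r$, and it tends to one for sufficiently skewed spectra. A sinusoid of any amplitude, for example, costs at most two dimensions. They left two problems open: nonlinear networks, and noise entering through other pathways.

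The closest work on these problems is numerical. Jüngling, Lymburn, and Small [5] observed that two equally strong signals in a tanh network each receive less than half of the capacity. General theory expresses the capacity through generalized noise eigenvalues [6, 7], assigns the missing part to innovations [8], proves a strict loss for memoryless systems [9], and describes how noise moves capacity between tasks [10]. These results do not evaluate the share in a large nonlinear RNN. Polloreno [11] obtained a vanishing share in a different setting, that of noisy bit circuits with exponentially many outputs.

In this paper, we treat both problems for wide contracting random networks. First, we find the exact limiting share for every bounded ergodic noise, when the pathways are separate or the activation is an error function. Second, we show that unpredictable noise reduces the capacity by a power of $n$, without that restriction.

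*Methods.*—The potentials $x_t\in\mathbb R^N$ obey

$$x_t=W\phi(x_{t-1})+w_1u_t+w_2v_t+b. \tag{1}$$

We assume the following throughout.

1. The input $u$ is i.i.d., bounded, and nonconstant. The noise $v$ is stationary, bounded, and independent of $u$.
2. The entries $W_{ij}\sim\mathcal N(0,g^2/N)$, the biases $b_i\sim\mathcal N(0,\sigma^2)$, and the pairs $(w_{1i},w_{2i})$ are independent, with $g,\sigma>0$. The pairs have a common centered Gaussian law with positive variances. The pathways are *shared* if its correlation is $\pm1$, and *separate* otherwise.
3. The activation $\phi$ is nonconstant, and is bounded and analytic in a strip around the real axis. Moreover, $\rho:=g^2\sup_{\mathbb R}|\phi'|^2<1$.

Assumption 3 admits tanh, erf, and sine. For tanh it means $g<1$.

We start from $x_{-T}=0$ and read the first $n$ potentials at time zero. They are functions of the history $\omega=(u_t,v_t)_{t\le0}$, and $\langle\cdot\rangle$ denotes the average over $\omega$. Let $P$ be the orthogonal projection onto their span in $L^2$, and let $Q$ be conditional expectation given $u$. The total capacity of the input is

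$$M_n=\sum_f\langle (Pf)^2\rangle=\operatorname{tr}(QP), \tag{2}$$

where $f$ runs over an orthonormal basis of functions of $u$. Removing the constant function changes this by at most one.

We let $N\to\infty$ and then $T\to\infty$, at fixed $n$. Section 1 of the Supplementary material shows that $M_n$ converges in law, and $M_n$ henceforth denotes the limit. Reading a small part of a large network is the usual mean-field setting for memory [12–14]. The symbol $\mathbb E$ averages over the network and any auxiliary randomness.

*Results.*—The first result gives the limiting share.

**Theorem 1.** *Suppose that the pathways are separate, or that $\phi(x)=\operatorname{erf}(ax)$ with $a>0$. Then, in probability as $n\to\infty$,*

$$
\frac{M_n}{n}\longrightarrow
\begin{cases}
1/p,&\text{if $v$ is a uniformly random shift of a sequence of least period $p$},\\
0,&\text{if every individual noise path has probability zero}.
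\end{cases} \tag{3}
$$

These cases exhaust the ergodic noises. Indeed, all shifts of a path have the same probability, so a path of positive probability is periodic. In both cases, the limit is the probability that two independent realizations of the noise coincide.

The intensity does not appear in Eq. (3), and the only harmless ergodic noise is a constant. Consider an error-function network with $w_1=w_2$, and the time-averaged law of $v_t=A\cos 2\pi ft$ with $A\ne0$. The limiting share is $1/p$ if $f$ is rational with reduced denominator $p$, and zero if $f$ is irrational. With a linear activation and the same readout, the capacity is at least $n-2$.

The second result gives a rate, and includes tanh with shared pathways.

**Theorem 2.** *Suppose that, for a constant $c_v>0$,*

$$\operatorname{Var}(v_0\mid v_{-1},v_{-2},\ldots)\ge c_v\quad\text{almost surely}. \tag{4}$$

*For either kind of pathway and every activation in Assumption 3, there are $c,C>0$ such that*

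$$\mathbb E M_n\le Cn^{1-c}. \tag{5}$$

Condition (4) holds for stable autoregressions with bounded nonconstant i.i.d. innovations. It also holds whenever the noise has an independent nonconstant i.i.d. summand, however weak, and whatever the PSD of the remainder. Thus the linear lower bound $1/(1+r)$ has no positive counterpart here.

The mechanism is that all but $O(\sqrt n)$ of the capacity passes through at least $c\log n$ successive nonlinear updates, each of which mixes in the noise. The proof has three parts.

- We replace $P$ by a ridge operator and remove the short-memory part (Secs. 2 and 3). The ridge effect of Gaussian features is known [15–17], as is the branching-process expansion of composed kernels [18].
- We accumulate the loss over the updates (Sec. 4).
- We show that distinct noise paths occupy nearly orthogonal parts of the readout space (Secs. 5 and 6). For shared pathways, this adapts the trace argument of Berger and Shaw [19] and the idea, familiar from the Mermin–Wagner theorem [20], of spreading a perturbation over many sites.

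Several restrictions remain. We do not treat full readout ($n=N$), unbounded noise, or chaotic networks. Theorem 1 with shared pathways is proved only for error functions. The constants depend on the noise, and convergence may be slow. Finally, the theorems concern the total capacity and do not say that any particular task is performed poorly.

*Summary.*—For wide contracting Gaussian RNNs with bounded analytic activation and bounded drives, we obtained two laws. With separate pathways or an error-function activation, the input keeps a share $1/p$ against noise of period $p$, and a vanishing share against every other ergodic noise. For all pathways and activations considered, noise satisfying Eq. (4) makes the share decay polynomially. In these cases, a skewed spectrum no longer makes noise harmless, as it does in linear networks.

---

# Supplementary material

This part contains the proofs. The positive constants $c,C$ may change between lines. They depend on the model, but not on $n$, on the history, or on the parameters $\ell,\kappa$ introduced below.

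A *feature* is a square-integrable map $\Phi$ from histories to a real separable Hilbert space. It defines an operator $Vf=\langle f\Phi\rangle$. Its *kernel* is $V^*V$ and its *covariance* is $VV^*$. These have the same nonzero eigenvalues, written $\lambda_1\ge\lambda_2\ge\cdots$. In explicit formulas for kernels, products and powers are pointwise, and a prime denotes evaluation at the second history. We use freely that pointwise products of positive kernels are positive.

## 1. The wide-network limit

Choose $e_1,e_2\in\mathbb R^2$ whose Gram matrix is the covariance of $(w_{1i},w_{2i})$. Rotate them so that their first coordinates $\mu_1,\mu_2$ are nonzero. For delay $k\ge0$, put

$$y_k=(y_k^0,y_k^1,y_k^2)=(\sigma,\ u_{-k}e_1+v_{-k}e_2),\qquad \psi_k=y_k^1=\mu_1u_{-k}+\mu_2v_{-k}.$$

We use the master theorem of Yang [21] in the following form. Consider finitely many runs of Eq. (1), of fixed finite length and with the same weights. As $N\to\infty$, the average over neurons of a polynomially bounded function of the potentials converges almost surely to a centered Gaussian expectation. In this limit, $W\phi(x)$ and $W\phi(x')$ are independent of $b,w_1,w_2$ and have covariance $g^2\mathbb E\phi(X)\phi(X')$, where $X,X'$ are the limits of $x,x'$.

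By exchangeability, the $n$ readouts, evaluated at finitely many histories, converge to independent copies of a Gaussian process. For two runs with different starting times, the limiting mean square difference contracts by $\rho$ at each common step. The covariance kernels therefore converge uniformly as $T\to\infty$.

Let $K_k$ be the limiting kernel at time $-k$. Its diagonal $q_k=K_k(\omega,\omega)$ lies in a fixed interval $J=[\sigma^2,q_+]$. Put $a_m(q)=\mathbb E\phi^{(m)}(\sqrt q\,Z)$, with $Z$ standard normal. The Hermite expansion gives

$$K_k=y_k\cdot y_k'+R_k,\qquad R_k=g^2\sum_{m\ge0}\frac{a_m(q_{k+1})a_m(q_{k+1}')}{m!}K_{k+1}^m. \tag{S1}$$

The kernel $K_k$ is the shift of $K:=K_0$ and depends only on delays at least $k$. It is defined for all histories obeying the given bounds.

The capacity equals $\operatorname{tr}[\langle xx^\top\rangle^{-1}\langle x(u,v)x(u,v')^\top\rangle]$, where $x$ is the readout vector and $v'$ is an independent copy of $v$. The mean of the $N$ squared potentials converges and is bounded in $L^2$, uniformly in the history. Hence $\mathbb Ex_i^2$ converges to its Gaussian value, and $x_i^2$ is uniformly integrable over weights and histories jointly.

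Both matrices can thus be approximated in $L^1$, uniformly in $N$, by averages over finitely many samples of $(u,v,v')$. They consequently converge in law, and the same argument applies as $T\to\infty$. The first limiting matrix is invertible, because $K$ has infinite rank by Lemma 2 below. Thus $M_n=\operatorname{tr}(QP)$, where $P$ projects onto the span of $n$ independent Gaussian functions with covariance $K$.

We need two properties of $a_m$. Parseval's identity and Cauchy's estimates give

$$\sum_m \frac{q^m a_{m+i}(q)^2}{m!}=\mathbb E\phi^{(i)}(\sqrt q\,Z)^2\le C^{i+1}(i!)^2.$$

It follows that $q^ma_m(q)^2/m!\le C(Ci^2/m)^i$ for $1\le i\le m/2$. Taking $i=\lfloor c\sqrt m\rfloor$ yields

$$q^ma_m(q)^2/m!\le Ce^{-c\sqrt m}\qquad(q\in J). \tag{S2}$$

**Lemma 1.** *For every $m_0$, some finite linear combination $h$ of the functions $a_m$, $m\ge m_0$, satisfies $h\ge1$ on $J$.*

*Proof.* Otherwise, the Hahn–Banach theorem gives a probability measure on $J$ that annihilates all these functions. Let $\gamma$ be the corresponding mixture of centered Gaussian densities. The function $\phi*\gamma$ is analytic, and its derivatives at zero of order at least $m_0$ vanish. It is a bounded polynomial, and hence constant. The Fourier transform of $\gamma$ is everywhere positive, so Wiener's Tauberian theorem makes $\phi$ constant, a contradiction. ∎

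## 2. Effective dimension and the readout projection

For a positive trace-class operator $U$, let $d(U)=\operatorname{tr}U(1+U)^{-1}$. This functional is monotone and concave. It is subadditive by Rotfel'd's inequality [22], which states that $X\mapsto\sum_i f(s_i(X))$ is subadditive when $f$ is increasing and concave with $f(0)=0$. Here $s_i$ are the singular values.

**Lemma 2.** *There is $c_0\in(0,1/2]$ such that $\lambda_{2i}(R_0)\ge c_0\lambda_i(R_0)>0$ for all $i$.*

*Proof.* Take $h$ from Lemma 1 with $m_0=2$. Equation (S1) and the Cauchy–Schwarz inequality give

$$R_0\succeq c\,h(q_1)h(q_1')(1+\psi_1\psi_1')R_1.$$

Let $\Theta$ be a feature of $R_1$. Since $h\ge1$, the eigenvalues of $R_0$ dominate $c$ times those of the feature $(1,\psi_1)\otimes\Theta$. Average its covariance first over $u_{-1}$, which is independent of $v_{-1}$ and $\Theta$. The resulting $2\times2$ factor has determinant $\mu_1^2\operatorname{Var}u_0$ and bounded trace. The covariance therefore dominates $cI_2\otimes\langle\Theta\Theta^*\rangle$. By stationarity, $R_1$ and $R_0\ne0$ have the same eigenvalues. ∎

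In particular, $\lambda_i(K)\ge ci^{-\Gamma}$ for some $\Gamma\ge1$. With $2s=\log2/\log(1/c_0)\le1$, the lemma also gives

$$d(R_0/t\kappa)\le2t^{-2s}d(R_0/\kappa)\qquad(t\ge1,\ \kappa>0). \tag{S3}$$

Define

$$D(U)=\int_1^\infty t^{s-1}d(U/t)\,dt.$$

This functional is again monotone, concave, and subadditive. It satisfies

$$d(U)\le D(U)\le2\operatorname{tr}U,\qquad D(U/t)\le t^{-s}D(U)\quad(t\ge1). \tag{S4}$$

We write $D(\Phi)$ for its value on the kernel or covariance of $\Phi$. Applying an operator of norm $t$, either to the values of $\Phi$ or on $L^2$, multiplies $D$ by at most $\max(1,t^2)$. Also, $D(\Phi_1+\Phi_2)\le2D(\Phi_1)+2D(\Phi_2)$.

We will need the following estimate for $0\preceq U'\preceq U$ and $t\ge1$:

$$D(U-U')\le2t^{-s}D(U)+(1+t)^2\bigl[D(U)-D(U')\bigr]. \tag{S5}$$

To prove it, let $E$ be the spectral projection of $U$ on $[0,t]$. Subadditivity and then concavity give

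$$
\begin{aligned}
d(U-U')&\le\operatorname{rank}(1-E)+\operatorname{tr}E(U-U')\\
&\le2d(U/t)+(1+t)^2\operatorname{tr}(1+U)^{-2}(U-U')\\
&\le2d(U/t)+(1+t)^2[d(U)-d(U')].
\end{aligned}
$$

Integrating over the scale yields Eq. (S5).

**Lemma 3.** *For $n\ge2$, there is a random $\kappa>0$ with $\mathbb E\kappa^{-1}\le Cn^\Gamma$ such that $\mathbb EP-\mathbb E[K(K+\kappa)^{-1}]$ is positive and has trace at most one.*

*Proof.* In the eigenbasis of $K$, the readouts have coefficient vectors $\sqrt{\lambda_j}\gamma_j$, with independent standard Gaussian $\gamma_j\in\mathbb R^n$. Let $S=\sum_j\lambda_j\gamma_j\gamma_j^\top$, and let $S_j$ omit the $j$th term. Sign symmetry makes $\mathbb EP$ diagonal, and

$$P_{jj}=\frac{\lambda_j\xi_j^{(n)}}{1+\lambda_j\xi_j^{(n)}},\qquad \xi_j^{(n)}=\gamma_j^\top S_j^{-1}\gamma_j.$$

For a further independent standard Gaussian $\gamma$, set

$$\kappa^{-1}=\gamma^\top S^{-1}\gamma=\max_z\,(2z\cdot\gamma-z^\top Sz).$$

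Since $S\succeq S_j$, this is stochastically smaller than $\xi_j^{(n)}$. Restricting the maximum to $z\perp\gamma_j$ shows that it is stochastically larger than $\xi_j^{(n-1)}$. Hence $\mathbb E[K(K+\kappa)^{-1}]$ lies between the expected projections for $n-1$ and $n$ readouts. Keeping the first $2n+1$ terms of $S$ and using the inverse Wishart mean gives $\mathbb E\kappa^{-1}\le1/\lambda_{2n+1}$. ∎

## 3. Removing the short-memory part

Fix $\ell\ge1$. In Eq. (S1), replace $R_\ell$ by $\theta R_\ell$, where $0\le\theta\le1$, and leave every $q_k$ unchanged. This defines positive kernels $R_k^\theta\preceq R_k$ and $K_k^\theta=y_k\cdot y_k'+R_k^\theta$ for $k\le\ell$. Let $K^{\rm sh}=K_0^0$. The chain rule gives

$$K-K^{\rm sh}=g^{2\ell}R_\ell\int_0^1\prod_{k=1}^\ell G_k^\theta\,d\theta,\qquad G_k^\theta=\sum_m\frac{a_{m+1}(q_k)a_{m+1}(q_k')}{m!}(K_k^\theta)^m. \tag{S6}$$

All series converge uniformly by Eq. (S2).

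**Lemma 4.** *For every $\beta\in(0,1]$, there is $C_\beta$ such that $\sum_i\lambda_i(K^{\rm sh})^\beta\le C_\beta^\ell$.*

*Proof.* For a fixed history, run a branching process from one ancestor in generation zero. An individual in generation $k$ receives either

- a terminal mark $i\in\{0,1,2\}$, with probability $(y_k^i)^2/q_k$; or
- an offspring number $m\ge0$, with probability $g^2q_{k+1}^ma_m(q_{k+1})^2/(m!\,q_k)$.

These probabilities sum to one by Eq. (S1). The mean number of children is at most $\rho q_{k+1}/q_k$.

Expanding $K^{\rm sh}$ gives a sum over trees in which every individual of generation $\ell$ is terminal. Let the *census* $\tau$ of a tree count each outcome in each generation. Trees with the same census give the same monomial in the $y_k^i$ and $a_m(q_k)$. Therefore

$$K^{\rm sh}=\sum_\tau f_\tau f_\tau',\qquad f_\tau(\omega)^2=q_0\Pr\nolimits_\omega(\tau).$$

By Rotfel'd's inequality, it suffices to bound $\sum_\tau\sup_\omega\Pr_\omega(\tau)^\beta$. We combine two bounds that are uniform in $\omega$. Write $Z_k$ for the generation sizes.

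First, a union bound over distinct individuals and Eq. (S2) give

$$\Pr\nolimits_\omega(\tau)\le\prod_k\ \prod_{m\text{ occurring in generation }k}\min(1,CZ_ke^{-c\sqrt m}).$$

Raise this bound to the power $\beta/2$ and sum over censuses with given sizes. The result is at most

$$\prod_k(1+Z_k)^3\prod_m\Bigl[1+Z_k\min(1,CZ_ke^{-c\sqrt m})^{\beta/2}\Bigr]\le\prod_k e^{C\log^3(2+Z_k)}. \tag{S7}$$

For the last step, split the product at $m=C\log^2(2+Z_k)$, allowing $C$ to depend on $\beta$.

Second, put $z_k=Z_k/q_k$, $\rho'=(1+\rho)/2$, and $t_k=(z_{k+1}-\rho'z_k)_+$. For $t>0$, truncate the offspring numbers at $(Z_k+t)^{1/3}$. Equation (S2) and Hoeffding's inequality give

$$\Pr(t_k\ge t\mid Z_k)\le CZ_ke^{-c(Z_k+t)^{1/6}}+e^{-c(Z_k+t)^{1/3}}\le Ce^{-ct^{1/6}}.$$

Summing $z_{k+1}^{1/6}\le(\rho'z_k)^{1/6}+t_k^{1/6}$ shows that $\sum_{k\le\ell}Z_k^{1/6}\le C(1+\sum_{k<\ell}t_k^{1/6})$. Thus

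$$\Pr\nolimits_\omega(\tau)\le C^\ell\exp\Bigl(-c\sum_kZ_k^{1/6}\Bigr).$$

Multiply the $\beta/2$ power of this bound by Eq. (S7), and sum over the sizes. The lemma follows because $\sum_Z\exp[C\log^3(2+Z)-cZ^{1/6}]$ is finite. ∎

Take $\beta=1/(4\Gamma)$. From now on, $n$ is large and $\ell=\lfloor c_1\log n\rfloor$, with $c_1>0$ so small that $C_\beta^\ell\le n^{1/4}$. Then

$$\mathbb E\,d(K^{\rm sh}/\kappa)\le C_\beta^\ell\,\mathbb E\kappa^{-\beta}\le C\sqrt n.$$

Set

$$H=(K-K^{\rm sh})/\kappa,\qquad F=H(1+H)^{-1},\qquad Y=n^{-\Gamma}/\kappa.$$

By operator monotonicity and subadditivity, $K(K+\kappa)^{-1}-F$ is positive with trace at most $d(K^{\rm sh}/\kappa)$. Also, $H\preceq R_0/\kappa$. Lemma 3 and Eq. (S3) now give

$$
\begin{gathered}
\mathbb EM_n=\mathbb E\operatorname{tr}(QF)+O(\sqrt n),\qquad \mathbb E\operatorname{tr}F=n+O(\sqrt n),\\
\mathbb ED(H)\le Cn,\qquad\mathbb EY\le C.
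\end{gathered} \tag{S8}
$$

The remaining estimates hold for every fixed $\kappa>0$.

## 4. Accumulation of loss over delays

Expand each $(y_k\cdot y_k'+R_k^\theta)^m$ in Eq. (S6). This gives a feature of $H$ of the form

$$\Phi=\bigoplus_{(j_k,\alpha_k)_{k=1}^\ell}\Lambda_{j_1\ldots j_\ell}\prod_k f_k(j_k,\alpha_k),\qquad f_k(j,\alpha)=a_{j+|\alpha|+1}(q_k)\frac{y_k^\alpha}{\sqrt{\alpha!}}. \tag{S9}$$

Here $j_k\ge0$, each $\alpha_k=(\alpha_k^0,\alpha_k^1,\alpha_k^2)$ is a multi-index, and $\Lambda_{j_1\ldots j_\ell}$ is a feature of

$$\kappa^{-1}g^{2\ell}R_\ell\int_0^1\prod_k\frac{(R_k^\theta)^{j_k}}{j_k!}\,d\theta.$$

The expansion is valid in any orthonormal basis of $\mathbb R^3$, and the basis may vary with $k$.

We consider projections $T_k$, $k\in I$, in two settings.

**(A)** The noise satisfies Eq. (4), $I=\{1,\ldots,\ell\}$, and $T_k$ is conditional expectation given $u$ and $v_{-k-1},v_{-k-2},\ldots$. We use the original basis.

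**(B)** The noise is fixed at one path, and $I\subset\{1,\ldots,\ell\}$ has at least $c'\ell$ elements, for a fixed $c'>0$. For $k\in I$, the basis is such that $y_k^0$ does not depend on $u$ and $|y_k^0|\ge c'$. The projection $T_k$ deletes the summands with $\alpha_k^0>0$.

**Lemma 5.** *In either setting, there are $c\in(0,1]$ and $C$ such that*

$$D\Bigl(\prod_{k\in I}T_k\,\Phi\Bigr)\le Cn^{-c}D(\Phi)+CY.$$

*In (B), the constants depend on the path, the bases, and $I$ only through $c'$.*

*Proof.* Let $m$ be an integer, to be chosen last. Call delay $k$ *high* in a summand if $j_k+|\alpha_k|>m$, and let $\Pi_k$ project onto those summands. These projections commute with the $T_k$.

Any product $T$ of the $T_k$ is an orthogonal projection. For a feature $\Psi$, the covariance in (A), or the kernel in (B), is therefore the sum of those of $T\Psi$ and $(1-T)\Psi$. Hence Eq. (S5) applies.

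*Step 1: one delay.* Let $\Psi$ be obtained from $\Phi$ by applying all $T_i$ with $i<k$, and deleting summands according to their indices at delays greater than $k$. We claim that

$$D((1-\Pi_k)\Psi)\le C_mD((1-T_k)\Psi). \tag{S10}$$

The summands with index $(j,\alpha)$ at delay $k$ together form $f_k(j,\alpha)\Psi_j$, where $\Psi_j$ does not depend on $\alpha$. In (A), this uses that $f_k$ depends only on delays at least $k$.

Fix $j\le m$, take $h$ from Lemma 1 with $m_0=j+2$, and put $\Xi=h(q_k)\Psi_j$. This is a finite combination, with bounded constant coefficients, of the components $\alpha=(i+1,0,0)$, $i\ge0$. In (B), these components belong to $(1-T_k)\Psi$, so $D(\Xi)\le C_mD((1-T_k)\Psi)$.

In (A), $\psi_k\Xi$ is likewise a combination of the components $\alpha=(i,1,0)$. Thus $(1-T_k)\Xi$ and $(1-T_k)(\psi_k\Xi)$ are bounded linear images of $(1-T_k)\Psi$. Now use

$$(\psi_k-T_k\psi_k)\,T_k\Xi=(1-T_k)(\psi_k\Xi)-(1-T_k)\bigl[\psi_k(1-T_k)\Xi\bigr].$$

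By Eq. (4), the covariance of the left side dominates $\mu_2^2c_v$ times that of $T_k\Xi$. This gives the same bound on $D(\Xi)$.

In both settings, $D(\Psi_j)\le D(\Xi)$ because $h\ge1$. The feature $(1-\Pi_k)\Psi$ is a finite direct sum of bounded multiples of the $\Psi_j$, $j\le m$. This proves Eq. (S10).

*Step 2: one block.* Let $\mathcal B$ consist of $L$ consecutive elements of $I$, and put $T_{\mathcal B}=\prod_{k\in\mathcal B}T_k$. Let $\Psi$ be obtained from $\Phi$ by applying all $T_i$ preceding the block and deleting summands according to delays beyond it. Let $\Psi^k$ result from further applying the $T_i$ with $i\in\mathcal B$, $i<k$. Write $\Delta=D(\Psi)-D(T_{\mathcal B}\Psi)$.

For $k\in\mathcal B$, subadditivity and Step 1 give

$$D(\Psi)\le D(\Pi_k\Psi)+D(\Psi-\Psi^k)+C_mD((1-T_k)\Psi^k).$$

Put $\delta_0=8^{-1/s}$, and let $\Pi_{\mathcal B}$ keep the summands with more than $\delta_0L$ high delays in the block. We average the three terms over $k$.

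- Since $L^{-1}\sum_k\Pi_k\preceq\delta_0+\Pi_{\mathcal B}$, concavity and Eq. (S4) bound the first average by $D(\Psi)/8+D(\Pi_{\mathcal B}\Psi)$.
- Equation (S5) bounds the second by $D(\Psi)/8+C_0\Delta$, where $C_0$ depends only on $s$.
- Equation (S5) and telescoping bound the third by $D(\Psi)/8+C_m'\Delta/L$.

Choose $L\ge C_m'$ and rearrange. We obtain

$$D(T_{\mathcal B}\Psi)\le(1-c_2)D(\Psi)+D(\Pi_{\mathcal B}\Psi), \tag{S11}$$

where $c_2=5/[8(C_0+1)]$. Neither $c_2$ nor $\delta_0$ depends on $m$.

*Step 3: iteration.* Divide $I$ into $\nu=\lfloor|I|/L\rfloor$ blocks and a final remainder. The projections in the remainder can only decrease $D$. Applying Eq. (S11) from the last block to the first gives

$$D\Bigl(\prod_kT_k\,\Phi\Bigr)\le\sum_{\mathcal S}(1-c_2)^{\nu-|\mathcal S|}D\Bigl(\prod_{\mathcal B\in\mathcal S}\Pi_{\mathcal B}\,\Phi\Bigr),$$

where $\mathcal S$ runs over sets of blocks. For a small $\epsilon>0$ depending only on $c_2$, the terms with $|\mathcal S|\le\epsilon\nu$ total at most $e^{-c\nu}D(\Phi)$.

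In each remaining term, every summand has more than $\epsilon\delta_0\nu L$ high delays within the blocks. On the diagonal of Eq. (S6), each unrestricted factor $g^2G_k^\theta$ is at most $\rho<1$. A high delay contributes at most

$$\eta_m=g^2\sup_{q\in J}\sum_{i>m}\frac{q^ia_{i+1}(q)^2}{i!},$$

which tends to zero by Eq. (S2). Using $D\le2\operatorname{tr}$, these terms total at most $2q_+\kappa^{-1}(4\eta_m^{\epsilon\delta_0})^{\nu L}$.

For large $n$, we have $\nu L\ge|I|/2\ge c\log n$, with $c$ independent of $m$. A sufficiently large fixed $m$ therefore makes the last bound at most $CY$. This choice fixes $L$, so $e^{-c\nu}$ is bounded by a negative power of $n$. ∎

**Proof of Theorem 2.** In (A), $\prod_kT_k=T_\ell$ and $Q\preceq T_\ell$. Let $\Sigma'\preceq\Sigma$ be the covariances of $T_\ell\Phi$ and $\Phi$. Since $F=V^*(1+\Sigma)^{-1}V$,

$$\operatorname{tr}(QF)\le\operatorname{tr}(T_\ell F)=\operatorname{tr}\Sigma'(1+\Sigma)^{-1}\le d(\Sigma')\le D(T_\ell\Phi).$$

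Lemma 5 and Eq. (S8) give $\mathbb EM_n\le Cn^{1-c}+C\sqrt n$. ∎

## 5. Finitely many noise paths

For two paths, let

$$\operatorname{dist}_\ell(v,v')=\frac1\ell\sum_{k=1}^\ell|v_{-k}-v'_{-k}|.$$

In this section we keep the kernel $H$, but give the noise the uniform law on $p$ paths $v^1,\ldots,v^p$ that obey the noise bound. This law need not be stationary.

**Lemma 6.** *Assume the hypothesis of Theorem 1, and fix $p$ and $\delta>0$. There is a sequence $\epsilon_n\to0$ such that, whenever all pairwise distances are at least $\delta$,*

$$\bigl|\operatorname{tr}(QF)-p^{-1}\operatorname{tr}F\bigr|\le\epsilon_n\bigl[D(H)+nY\bigr].$$

*Proof.* Regard $H$ and $F$ as $p\times p$ matrices of operators on functions of $u$. Then $\operatorname{tr}(QF)=p^{-1}\sum_{i,j}\operatorname{tr}F_{ij}$, so it suffices to bound $\operatorname{tr}F_{ij}$ for $i\ne j$.

Let $A$ be multiplication by a bounded function whose restrictions to the two paths satisfy $A_i(u)-A_j(u)\ge\eta>0$. By cyclicity of the trace,

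$$|\operatorname{tr}F_{ij}|=\bigl|\operatorname{tr}(A_i-A_j)^{-1}(A_iF_{ij}-F_{ij}A_j)\bigr|\le\eta^{-1}\|[F,A]\|_1. \tag{S12}$$

With $S=(1+H)^{-1}$, we also have $[F,A]=S[H,A]S$. We choose $A$ differently in the two cases.

*Separate pathways.* Let $A$ be the indicator of path $i$. Then $[H,A]$ consists of the blocks $-H_{ij}$ and $H_{ji}$, $j\ne i$. Since $\|[F,A]\|\le1$, Rotfel'd's inequality gives

$$\|[F,A]\|_1\le2\sum_{j\ne i}\sum_r\min(1,s_r(H_{ij})).$$

Fix $j$. The paths $v^i,v^j$ differ by at least $\delta/2$ on a set $I$ of at least $c_\delta\ell$ delays. For $k\in I$, take the coordinate $y_k^0$ along a unit vector orthogonal to $(0,e_1)$ and $(\sigma,v^j_{-k}e_2)$. This coordinate vanishes on path $j$. On path $i$, it is independent of $u$ and has absolute value at least $c\delta$, because $\sigma\det(e_1,e_2)\ne0$.

Path $i$ is therefore in setting (B). Write $V=(V_1,\ldots,V_p)$ for the feature (S9) in these bases, and $T=\prod_{k\in I}T_k$. Since $TV_j=V_j$, we have $H_{ij}=X^*V_j$ with $X=TV_i$. Lemma 5 gives $D(X^*X)\le Cn^{-c}D(H)+CY$.

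For $t\ge1$,

$$s_{2r-1}(H_{ij})\le s_r(X)s_r(V_j)\le t\,s_r(X)^2+s_r(V_j)^2/t.$$

Hence

$$\sum_r\min(1,s_r(H_{ij}))\le4tD(X^*X)+4t^{-s}D(H).$$

Taking $t=n^{c/2}$ proves the lemma in this case.

*Error-function activation.* After rescaling the potentials at the outset, we may assume $\phi(x)=\operatorname{erf}(x/\sqrt2)$. A Gaussian integral, as in Ref. [23], gives

$$G_k^\theta=\frac2\pi\bigl[(1+q_k)(1+q_k')-(K_k^\theta)^2\bigr]^{-1/2}.$$

Let $\xi$ be the direct sum of $y_k$ and a feature of $R_k^\theta$, and put $z=\xi\otimes\xi/(1+q_k)$. A feature of $G_k^\theta$ is

$$\varphi_k^\theta=\sqrt{\frac{2}{\pi(1+q_k)}}\ \bigoplus_{r\ge0}\sqrt{\chi_r}\,z^{\otimes r},\qquad\chi_r=4^{-r}\binom{2r}{r}.$$

Contract the first factor of each $z^{\otimes r}$ against a fixed coordinate vector, and multiply by $\sqrt{\chi_{r-1}/\chi_r}\le\sqrt2$. This bounded operator multiplies $\varphi_k^\theta$ by the chosen coordinate of $z$. Every polynomial in finitely many coordinates is therefore realized by a bounded operator.

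Two coordinates are $z_{00}=\sigma^2/(1+q_k)$ and $z_{01}=\sigma\psi_k/(1+q_k)$. The first is bounded away from zero, and $\psi_k=\sigma z_{01}/z_{00}$. Polynomial approximation gives functions $\tilde\psi_k$ and operators $B_k$ such that

$$|\tilde\psi_k-\psi_k|\le|\mu_2|\delta/4,\qquad B_k\varphi_k^\theta=\tilde\psi_k\varphi_k^\theta,\qquad\|B_k\|\le C_\delta.$$

By Eq. (S6), $H$ has a feature that is, for each $\theta\in[0,1]$, the tensor product of the $\varphi_k^\theta$ with a feature of $g^{2\ell}R_\ell/\kappa$. Let $V$ belong to this feature, and let $B_k$ act on its own tensor factor. With $\varsigma_k=\operatorname{sign}[\mu_2(v^i_{-k}-v^j_{-k})]$, define

$$A=\frac1\ell\sum_k\varsigma_k\tilde\psi_k,\qquad B=\frac1\ell\sum_k\varsigma_kB_k.$$

Then $A_i-A_j\ge|\mu_2|\delta/2$ for every input, and $VA=BV$. Operators on different factors commute, so $\|[B,B^*]\|\le C_\delta/\ell$.

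Put $\tilde S=(1+VV^*)^{-1}$ and $\tilde F=1-\tilde S=VSV^*$. For $X=B$ or $B^*$, expansion using $SV^*=V^*\tilde S$ gives

$$
\begin{aligned}
\|\tilde S^{1/2}(VA-XV)S^{1/2}\|_2^2
={}&\operatorname{tr}(\tilde SVASAV^*)-2\operatorname{tr}(\tilde SVAV^*\tilde SX)\\
&+\operatorname{tr}(\tilde SX\tilde FX^*).
\end{aligned}
$$

The first two terms are the same for both choices, because $\tilde SVAV^*\tilde S$ is self-adjoint. The left side vanishes for $X=B$. Subtracting and using cyclicity yields

$$\|\tilde S^{1/2}(B-B^*)VS^{1/2}\|_2^2=\operatorname{tr}\tilde F[B,B^*].$$

Finally, $[F,A]=V^*\tilde S(B-B^*)VS$ and $\|V^*\tilde S^{1/2}\|_2^2=\operatorname{tr}\tilde F=d(H)$. The Cauchy–Schwarz inequality gives

$$\|[F,A]\|_1\le\|[B,B^*]\|^{1/2}d(H)\le C_\delta\ell^{-1/2}D(H).$$

Equation (S12) completes the proof. ∎

## 6. The limiting share

**Proof of Theorem 1.** Replacing one Gaussian readout changes $\operatorname{tr}(QP)$ by at most one. The Efron–Stein inequality gives $\operatorname{Var}M_n\le n/2$, so it suffices to find the limit of $\mathbb EM_n/n$.

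For noise of least period $p$, the $p$ shifts have pairwise distances at least some fixed $\delta>0$ whenever $\ell\ge p$. Lemma 6 and Eq. (S8) give $\mathbb EM_n=n/p+o(n)$.

Now suppose that every path has probability zero. Define

$$\pi_{\ell,\delta}=\sup_{\bar v}\Pr\bigl(\operatorname{dist}_\ell(v,\bar v)<\delta\bigr).$$

For an independent copy $v'$, we have $\pi_{\ell,\delta}^2\le\Pr(\operatorname{dist}_\ell(v,v')<2\delta)$. By Birkhoff's theorem, this distance converges to the conditional mean of $|v_0-v_0'|$ given the invariant events. Where the limit is zero, stationarity forces $v=v'$ almost surely, and this event has probability zero. Thus

$$\lim_{\delta\downarrow0}\ \limsup_{\ell\to\infty}\pi_{\ell,\delta}=0. \tag{S13}$$

Fix $\kappa$ and a feature of $H$. Let $V_v$ be its operator with the noise fixed at $v$, and let $\Sigma_v=V_vV_v^*$. If $\bar V,\bar\Sigma$ are their averages over the noise, then

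$$\operatorname{tr}(QF)=\operatorname{tr}\bar V^*(1+\bar\Sigma)^{-1}\bar V=\sup_X\bigl[2\operatorname{tr}X^*\bar V-\operatorname{tr}X^*(1+\bar\Sigma)X\bigr],$$

where $X$ ranges over Hilbert–Schmidt operators. Hence $\operatorname{tr}(QF)$ is convex in the law of the noise, while $d(\bar\Sigma)$ and $D(\bar\Sigma)$ are concave in it.

Draw $p$ independent noise paths, with $p$ arbitrary. By convexity, $\operatorname{tr}(QF)$ is at most the mean of the same quantity for their empirical law. If all pairwise distances are at least $\delta$, we apply Lemma 6. Otherwise, subadditivity bounds that quantity by $\sum_i d(\Sigma_{v^i})$. Conditional on any one path $v^i$, the second case has probability at most $p^2\pi_{\ell,\delta}$.

Averaging over the paths and using concavity, we obtain

$$\operatorname{tr}(QF)\le\bigl(p^{-1}+p^3\pi_{\ell,\delta}\bigr)d(H)+\epsilon_n\bigl[D(H)+nY\bigr].$$

Average over $\kappa$ and use Eq. (S8). Letting $n\to\infty$ and then $\delta\downarrow0$, Eq. (S13) gives $\limsup_n\mathbb EM_n/n\le1/p$. Since $p$ is arbitrary, the limit is zero. ∎

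## References

[1] J. Dambre, D. Verstraeten, B. Schrauwen, and S. Massar, Information processing capacity of dynamical systems, Sci. Rep. **2**, 514 (2012).

[2] H. Jaeger, Short term memory in echo state networks, GMD Report 152 (2002).

[3] T. Kubota, H. Takahashi, and K. Nakajima, Unifying framework for information processing in stochastically driven dynamical systems, Phys. Rev. Research **3**, 043135 (2021).

[4] J. Guan, T. Kubota, Y. Kuniyoshi, and K. Nakajima, How noise affects memory in linear recurrent networks, arXiv:2409.03187.

[5] T. Jüngling, T. Lymburn, and M. Small, Consistency capacity of reservoir computers, arXiv:2105.13473.

[6] F. Hu et al., Phys. Rev. X **13**, 041020 (2023).

[7] A. M. Polloreno, R. R. W. Wang, and N. A. Tezak, A note on noisy reservoir computation, arXiv:2302.10862.

[8] A. M. Polloreno, Innovation capacity of dynamical learning systems, arXiv:2601.07257.

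[9] R. Uma Ramachandran and S. Massar, Information processing capacity of stationary physical systems, arXiv:2605.19152.

[10] S. Kotoku et al., Reconstructing the information processing capacity of physical systems from noisy observations, arXiv:2609.11268.

[11] A. M. Polloreno, Restrictions on physical stochastic reservoir computers, arXiv:2307.14474.

[12] T. Toyoizumi and L. F. Abbott, Phys. Rev. E **84**, 051908 (2011).

[13] J. Schuecker, S. Goedeke, and M. Helias, Phys. Rev. X **8**, 041029 (2018).

[14] S. Takasu and T. Aoyagi, arXiv:2504.19657.

[15] A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, and F. Gabriel, Implicit regularization of random feature models, arXiv:2002.08404.

[16] M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney, Precise expressions for random projections, NeurIPS (2020).

[17] R. Takhanov and Z. Assylbekov, Conditional KRR, arXiv:2605.26067.

[18] T. Liang and H. Tran-Bach, Mehler's formula, branching process, and compositional kernels of deep neural networks, J. Am. Stat. Assoc. **117** (2022).

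[19] C. A. Berger and B. I. Shaw, Bull. Am. Math. Soc. **79**, 1193 (1973).

[20] N. D. Mermin and H. Wagner, Phys. Rev. Lett. **17**, 1133 (1966).

[21] G. Yang, Wide feedforward or recurrent neural networks of any architecture are Gaussian processes, NeurIPS (2019), arXiv:1910.12478.

[22] R. Bhatia, *Matrix Analysis* (Springer, 1997), Chap. IV.

[23] C. K. I. Williams, Computation with infinite neural networks, Neural Comput. **10**, 1203 (1998).
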